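# Boundary bias of sieve deconvolution estimators under ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee et al. (2013) estimate a density with known boundaries from contaminated data by maximizing the likelihood over a lattice, and describe their method as free of asymptotic boundary bias. We find the boundary limit of their unpenalized estimator. The target density is positive and absolutely continuous on an interval, and may be mixed with an atom at one end. The errors are ordinary smooth of order β > 1 and satisfy regularity conditions. The binwidth h tends to zero with nh^{2β+1}/log(1/h) → ∞. The estimator is then consistent in the interior, but never uniformly consistent. In the jth bin from a boundary it converges to the boundary value times a factor that depends only on j, on β and on the status of the atom. Without an atom, and for 1 < β ≤ 3, we obtain the first factor explicitly and show that it exceeds one. For Laplace errors it is 9/8 − √3/24, and it becomes 9/8 − 5√3/32 when an atom is fitted. In these cases, dividing by the factors restores uniform consistency.

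**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 41A55.

**Keywords and phrases:** Boundary effect, maximum likelihood, measurement error, optimal quadrature, sieve method, Wiener–Hopf factorization.

## Contents

1. Introduction
2. Model and methodology
3. Application to Laplace errors
4. Asymptotic properties of the estimators

Supplement: Proofs

References

## 1. Introduction

In some measurement error problems the unobserved variable has a known lower bound, a density that jumps there, and perhaps an atom at the bound. The effect of a mutation on the fitness of a virus is an example. For such data, Lee et al. (2013) replace the continuous component by masses at the midpoints of equal bins, estimate the masses by maximum likelihood, and divide by the binwidth. Their two theorems give consistency of the distribution function. They also state that the density estimator is consistent when the target is continuous, and they present the absence of asymptotic boundary bias as a main advantage of the method.

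We ask what this density estimator converges to at the boundary. The true value is the natural guess, because the estimator resembles a histogram and places no mass outside the support. However, the likelihood treats each bin as a point, so it evaluates a convolution by the midpoint rule. That rule has an Euler–Maclaurin error at each end. Maximum likelihood compensates by distorting the first few masses, and their relative distortion does not shrink with the binwidth.

Our results hold for a positive, absolutely continuous density on an interval. The errors are ordinary smooth of order β > 1, and the binwidth satisfies the usual condition for uniform consistency in kernel deconvolution. Section 4 gives the exact conditions. We prove the following.

1. Near a boundary, the ratio of the estimate to the true density converges, bin by bin, to a deterministic *profile*. It depends only on β and on the status of the atom, and not on the target density or the error scale.
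2. The profile is never flat, so the estimator is not uniformly consistent.
3. Without an atom, and for 1 < β ≤ 3, the boundary value is overestimated by an explicit factor. This covers all Subbotin errors with exponent below 2, which are among the examples of Lee et al. (2013). For Laplace errors, fitting an atom reverses the sign of the bias.
4. Without an atom, the number of zeros of the profile tends to infinity with β.

Fourier methods for boundaries and for atoms were studied by Zhang and Karunamuni (2009) and by Gugushvili et al. (2011), respectively. For likelihood methods, Scricciolo (2017) and Xiong et al. (2026) give Wasserstein rates under Laplace errors, and Di Marzio et al. (2026) give L¹ and L² rates for a regularized estimator. Such global bounds do not detect a distortion confined to a few bins. Han et al. (2026) bound the number of fitted atoms under normal errors. Snyder et al. (1987) describe edge artifacts of maximum likelihood in tomography. We know of no earlier limit theorem for the lattice estimator at a boundary.

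The profile is related to classical work on quadrature. Without its nonnegativity constraint, and for integer β, it is a best quadrature rule on a half-line in the sense of Sard (1949). Schoenberg and Silliman (1974) studied such rules with integer nodes, and our calculation for Laplace errors uses their kind of spline argument. Stein (1995) treated the related problem of predicting an integral from lattice observations. The functions in our proofs for noninteger β are fractional splines (Unser and Blu, 2000), and Wiener–Hopf factorization is an established tool for interpolation on a half-lattice (Bejancu, 2006). The fourth result is in the spirit of Bernstein's (1937) limits on positive quadrature. Our contribution is to show that such a rule governs the likelihood estimator, and to analyze it for real β under the constraint.

Section 2 defines the estimator, the profile and a correction. Section 3 gives the constants for Laplace errors. Section 4 states the theorems, which are proved in the supplement.

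## 2. Model and methodology

### 2.1. Model

The data are independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$. The error $Z$ is independent of $X$ and has a known density $f_Z$. The law of $X$ is
$$F(dx)=\pi_1\delta_0(dx)+\pi_2f(x)\,dx,\qquad \pi_2=1-\pi_1>0,$$
where $f$ is a density on a known interval, taken to be $[0,1]$. We distinguish three cases.

- **Case I.** There is no atom, and none is fitted.
- **Case II.** An atom at 0 is fitted, and $\pi_1>0$.
- **Case III.** An atom at 0 is fitted, but $\pi_1=0$.

### 2.2. The standard sieve estimator

Let $h=1/r$, $u_0=0$, $u_j=j-1/2$ for $j\ge1$, and $x_j=hu_j$. The estimator $(\hat\pi,\hat\theta)$ of Lee et al. (2013) is any maximizer of
$$\sum_{i=1}^n\log\Big\{\pi_1f_Z(Y_i)+\pi_2\sum_{j=1}^r\theta_jf_Z(Y_i-x_j)\Big\}$$
over probability vectors $\pi$ and $\theta$, with $\pi_1=0$ in Case I. The density estimator $\tilde f$ interpolates the points $(x_j,\hat\theta_j/h)$ linearly, and is constant on $[0,x_1]$ and on $[x_r,1]$. In particular, $\tilde f(0)=\hat\theta_1/h$.

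### 2.3. The boundary profile

For a real sequence $e=(e_j)_{j\ge0}\in\ell^2$, put
$$N_e(t)=\sum_{j\ge0}e_j\exp(iu_jt),\qquad S(t)=i\Big\{\frac1{2\sin(t/2)}-\frac1t\Big\}.$$
Away from its poles, $S$ is the Fourier transform of the error of the midpoint rule on the half-line. Define
$$\mathcal E(e)=\frac1{2\pi}\int_{|t|\le\pi}\frac{|S+N_e|^2}{|t|^{2\beta}}dt+\frac1{2\pi}\int_{|t|>\pi}\frac{|S+N_e|^2-|S|^2}{|t|^{2\beta}}dt-4e_0\sum_{k=1,3,5,\dots}(2\pi k)^{-2\beta},\tag{2.1}$$
with $\mathcal E(e)=\infty$ if the first integral diverges. We minimize $\mathcal E$ subject to $e_j\ge-1$ for $j\ge1$. We also require $e_0=0$ in Case I and $e_0\ge0$ in Case III, while $e_0$ is free in Case II.

By Lemma 1 the minimizer $e$ exists and is unique. The *profile* is $w_j=1+e_j$, $j\ge1$, so that $w_j\to1$ as $j\to\infty$. We write $w'$ for the Case I profile, which is the one that applies at the right boundary.

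### 2.4. A corrected sieve estimator

Suppose that $w$ and $w'$ have no zeros. Replace $\hat\theta_j$ by $\hat\theta_j/(w_jw'_{r+1-j})$, rescale these numbers to sum to one, and interpolate as before. The result, $\check f$, is a probability density and needs no further tuning parameter.

## 3. Application to Laplace errors

Laplace errors have $\beta=2$. Let $\varrho=\sqrt3-2$. In Case I,
$$w_1=\frac98-\frac{\sqrt3}{24},\qquad w_j=1+\frac{\varrho^{\,j-1}}4\quad(j\ge2).\tag{3.1}$$
In Cases II and III,
$$e_0=\frac{3+5\sqrt3}{96},\qquad w_1=\frac98-\frac{5\sqrt3}{32},\qquad w_j=1-\frac{5(\sqrt3-1)}{32}\varrho^{\,j-1}\quad(j\ge2).\tag{3.2}$$

TABLE 1. *The boundary profile for Laplace errors of any scale*

| | $e_0$ | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|---|
| No atom fitted | 0 | 1.0528 | 0.9330 | 1.0179 | 0.9952 |
| Atom fitted | 0.1215 | 0.8544 | 1.0306 | 0.9918 | 1.0022 |

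Under the conditions below, $f(0)$ is overestimated by 5.3% in the limit when no atom is fitted. A fitted atom absorbs about one eighth of the mass of the first bin, whether or not a true atom is present. The boundary value is then underestimated by 14.6%.

## 4. Asymptotic properties of the estimators

Let $\phi$ be the characteristic function of $Z$. We impose the following conditions.

- **(C1)** $f$ is absolutely continuous and strictly positive on $[0,1]$.
- **(C2)** $f_Z$ is continuous and positive, $\phi$ has no zeros, and $t^\beta\phi(t)=c_Z+O(t^{-\epsilon})$ as $t\to+\infty$. Here $\beta>1$, $0<\epsilon\le1$, and $c_Z$ is a nonzero complex number.
- **(C3)** For some odd $m\ge2\beta+2$, $f_Z$ is $m$ times continuously differentiable outside $[-1,1]$, and $EM(Y)^4<\infty$. Here $M=0$ on $[-1,2]$, and elsewhere
$$M(y)=\frac{\max_{0\le k\le m}\max_{0\le x\le1}|f_Z^{(k)}(y-x)|}{\min_{0\le x\le1}f_Z(y-x)}.$$
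- **(C4)** $r=r_n$ is nonrandom, $r\to\infty$, and $nh^{2\beta+1}/\log r\to\infty$.

Condition (C2) is a form of ordinary smoothness (Fan, 1991), and (C3) controls the tails. Both hold for Subbotin densities, which are proportional to $\exp(-c|z|^\gamma)$, when $0<\gamma<2$. Indeed, $\phi$ is then a multiple of a symmetric stable density, so it is positive and (C2) holds with $\beta=1+\gamma$. Also $M(y)\le C|y|^m\exp(C|y|^{\gamma-1})$. The symmetric gamma laws, with $\phi(t)=(1+ct^2)^{-\beta/2}$, have bounded $M$ and give examples for every $\beta>1$.

The first theorem identifies the limit of the estimator.

**Theorem 1.** *Under (C1)–(C4), in each of Cases I–III,*
$$\max_{1\le j\le r}\Big|\frac{\hat\theta_j}h-w_j\,w'_{r+1-j}\,f(x_j)\Big|\to0\qquad\text{and}\qquad\frac{\hat\pi_1-\pi_1}h\to\pi_2f(0)\,e_0$$
*in probability.*

The second describes the profile. For $|z|<1$, $\tau>0$ and $\vartheta\in\{0,1\}$, let
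$$a(t)=\sum_{k\in\mathbb Z}|t+2\pi k|^{-2\beta},\qquad A(z)=\exp\Big\{-\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{it}+z}{e^{it}-z}\log a(t)\,dt\Big\},$$
$$\alpha=\frac1{2\pi}\int_{-\pi}^\pi\cos t\,\log a(t)\,dt,\qquad \psi_\vartheta(\tau)=e^{-\tau/2}\Big\{\frac1\tau-\frac1{2\sinh(\tau/2)}-\frac{\vartheta}{12}\sinh\frac\tau2\Big\}.$$

**Theorem 2.**

*(a) For every $\beta>1$, in each of Cases I–III, $w_j\ne1$ for some $j\ge1$.*

*(b) In Case I with $1<\beta\le3$, we have $|w_j-1|<1/2$ for all $j$, and*
$$w_1=1+\frac{\vartheta(\alpha-1)}{24}-\frac{\sin\pi\beta}\pi A(0)\int_0^\infty\tau^{-2\beta}\psi_\vartheta(\tau)A(e^{-\tau})\,d\tau\;>\;1,\tag{4.1}$$
*where $\vartheta=0$ if $\beta<2$ and $\vartheta=1$ otherwise.*

*(c) For $\beta=2$, the profiles are (3.1) and (3.2).*

*(d) In Case I, $\#\{j:w_j=0\}\to\infty$ as $\beta\to\infty$.*

**Corollary.** *Assume (C1)–(C4).*

*(i) In probability, $\tilde f\to f$ uniformly on compact subsets of $(0,1)$, whereas*
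$$\tilde f(0)\to w_1f(0),\qquad\sup_{[0,1/2]}|\tilde f-f|\to f(0)\max_j|w_j-1|>0.$$

*(ii) In Case I with $\beta\le3$, $\liminf E\tilde f(0)>f(0)$. Suppose that the cap $\theta_j\le C_1h$ of Lee et al. (2013) is imposed, with $C_1$ large enough. Then Theorem 1 still holds, and $E\tilde f(0)\to w_1f(0)$ in all three cases.*

*(iii) If $w$ and $w'$ have no zeros, then $\sup_{[0,1]}|\check f-f|\to0$ in probability. This applies in Case I when $\beta\le3$, and in all three cases when $\beta=2$.*

These results do not conflict with consistency of the distribution function. They do not cover normal errors, a data-driven $r$, lattices finer than (C4) allows, or the penalized estimator. We have determined the sign of $w_1-1$ only in the settings of parts (b) and (c).

## Supplement: Proofs

Constants $C$ do not depend on $n$ or $r$. We write $|\cdot|_2$ and $|\cdot|_\infty$ for sequence norms and $\|\cdot\|_q$ for Lebesgue norms. Fourier transforms use the kernel $e^{itx}$.

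### S.1. The limit problem

We start from an end-corrected midpoint rule. Write $m=2m_0+1$. For $l\ge1$, let $I_lg$ be the polynomial that interpolates $g$ at the $m$ points $u_j$, $j\ge1$, nearest to $u_l$. Define $\bar e$ by $\bar e_0=0$ and
$$\sum_{l\ge1}\int_{l-1}^lI_lg=\sum_{j\ge1}(1+\bar e_j)g(u_j)$$
for compactly supported $g$. The interpolation schemes with $l>m_0$ are translates of one another, so $\bar e$ has finite support.

For $g(x)=e^{itx}$ and $|v|\le1/2$, write $(I_lg-g)(u_l+v)=e^{iu_lt}E_l(t,v)$. Then $|E_l|\le C\min(1,|t|)^m$. Summing a geometric series for $\operatorname{Im}t>0$ and passing to real $t$ gives
$$R(t):=S(t)+N_{\bar e}(t)=\int_{-1/2}^{1/2}\Big\{\sum_{l\le m_0}e^{iu_lt}E_l+\frac{e^{iu_{m_0+1}t}}{1-e^{it}}E_{m_0+1}\Big\}dv.$$
Hence $R(t)=O(|t|^{m-1})$ at zero. Since $S(t)=it/24+O(t^3)$, it follows that $\sum\bar e_j=0$.

Let $\mathcal H$ consist of the real sequences $\eta\in\ell^2$, with $\eta_0=0$ in Case I, for which
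$$\|\eta\|_{\mathcal H}^2=\frac1{2\pi}\int_{\mathbb R}|t|^{-2\beta}|N_\eta|^2dt<\infty.$$
Parseval's identity on $[0,4\pi]$ gives $|\eta|_2\le C\|\eta\|_{\mathcal H}$, and $\mathcal H$ is a Hilbert space. Let $\mathcal D\subset\mathcal H$ consist of the finitely supported sequences with $\sum\eta_ju_j^k=0$ for $0\le k<m$. In Cases II and III, fix $\eta^\circ\in\mathcal D$ with $\eta_0^\circ=1$. For $\eta\in\mathcal D$, put
$$U_\eta(x)=\frac1{2\pi}\int|t|^{-2\beta}\,\overline{N_\eta(t)}\,e^{itx}dt.$$
As $m\ge2\beta+2$, two integrations by parts give $|U_\eta(x)|\le C/(1+x^2)$. Finally, let $\mathcal K$ be the closed convex set of $\eta\in\mathcal H$ such that $\bar e+\eta$ satisfies the constraints of Section 2.3.

**Lemma 1.** *The set $\mathcal D$ is dense in $\mathcal H$, and its elements that satisfy the inequality constraints strictly are dense in $\mathcal K$. The functional $\mathcal E$ is finite exactly on $\bar e+\mathcal H$, where*
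$$\mathcal E(\bar e+\eta)=\mathcal E(\bar e)+\|\eta\|_{\mathcal H}^2+2\Lambda(\eta).$$
*Here $\Lambda$ is a bounded linear functional, and*
$$\Lambda(\eta)=\sum_{j\ge1}(1+\bar e_j)U_\eta(u_j)-\int_0^\infty U_\eta\qquad(\eta\in\mathcal D).\tag{S.1}$$
*In particular, the constrained minimizer exists and is unique.*

*Proof.* To prove density, subtract a multiple of $\eta^\circ$ so that $\eta_0=0$, and write $\eta(z)=\sum_{j\ge1}\eta_jz^{j-1}$. Then $\|\eta\|_{\mathcal H}$ is equivalent to the $L^2$ norm of $(1-z)^{-\beta}\eta(z)$ on the unit circle. By dominated convergence, $(1-z)^m\eta(z)/(1-\rho z)^m\to\eta$ in $\mathcal H$ as $\rho\uparrow1$. Replacing $\eta(z)/(1-\rho z)^m$ by its Taylor polynomials gives approximants in $\mathcal D$.

Next, take the sequence supported on $\{L,2L,\dots,mL\}$ that has the same moments of order below $m$ as $\bar e$. Since $\sum\bar e_j=0$, scaling the Vandermonde system shows that its entries are $O(1/L)$. For large $L$ it gives an interior point of $\mathcal K$, after adding a small positive multiple of $\eta^\circ$ in Case III. The interior of $\mathcal K$ is therefore dense in $\mathcal K$, which proves the second assertion.

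As $S$ is purely imaginary, $|S+N_e|^2-|S|^2=|N_e|^2+2\operatorname{Im}S\operatorname{Im}N_e$. The function $|\operatorname{Im}N_e|$ has period $2\pi$. If the first integral in (2.1) is finite, then $\int_{-\pi}^\pi|N_e|/|t|\,dt<\infty$, so the second integral converges absolutely. Expanding the square gives the stated identity with
$$\Lambda(\eta)=\frac1{2\pi}\int|t|^{-2\beta}\operatorname{Re}(R\overline{N_\eta})\,dt-2\eta_0\sum_{k=1,3,\dots}(2\pi k)^{-2\beta}.$$
The same estimate shows that $\Lambda$ is bounded.

By the Sokhotski–Plemelj formula, the measure $\sum_{j\ge1}(1+\bar e_j)\delta_{u_j}-1_{x>0}\,dx$ has Fourier transform
$$\text{p.v.}\,R+\pi\sum_{k\ne0}(-1)^k\delta_{2\pi k}.$$
For $\eta\in\mathcal D$ we have $N_\eta(2\pi k)=\{1-(-1)^k\}\eta_0$, and (S.1) follows. ∎

### S.2. Estimates on a finite lattice

Let $p=f_Z*F$ be the density of $Y$, and let $P$ and $P_n$ be its true and empirical laws. Put $\delta=h^{\beta+1/2}$. For signed measures on $[0,1]$, define
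$$s_\nu=\frac{f_Z*\nu}p,\qquad\langle\mu,\nu\rangle=\delta^{-2}P(s_\mu s_\nu),\qquad\|\nu\|^2=\langle\nu,\nu\rangle.$$
We use the rescaled quantities
$$T\nu(y)=h^{-\beta}(f_Z*\nu)(hy),\qquad\nu^\sharp(t)=h^{-1}\!\int e^{itx/h}d\nu(x),\qquad\phi_h(t)=h^{-\beta}\phi(t/h).$$
Then $T\nu$ has Fourier transform $\phi_h\nu^\sharp$, and
$$\langle\mu,\nu\rangle=\int \frac{T\mu(y)\,T\nu(y)}{p(hy)}\,dy.\tag{S.2}$$
Let $\phi_0(t)=c_Zt^{-\beta}$ for $t>0$ and $\phi_0(-t)=\overline{\phi_0(t)}$. By (C2),
$$|\phi_h(t)|\asymp(h+|t|)^{-\beta},\qquad|\phi_h(t)-\phi_0(t)|\le Ch^\epsilon|t|^{-\beta-\epsilon}.\tag{S.3}$$

Let $V$ be the space of measures $\nu=h\sum_{j=0}^r\nu_j\delta_{x_j}$, with $\nu_0=0$ in Case I. We call the $\nu_j$ the coordinates of $\nu$. Let $\mathcal C$ be the cone of nonnegative elements of $V$. Put $d(t)=h+\operatorname{dist}(t,2\pi\mathbb Z\setminus\{0\})$.

**Lemma 2.** *For $\nu\in V$, we have $|\nu|_2+\|T\nu\|_2\le C\|\nu\|$. Also $|s_\nu|\le C\delta\sqrt r\,\|\nu\|$ on $[-1,2]$, and $|s_\nu|\le C\delta M\|\nu\|$ elsewhere. If $\nu_0=0$, then $\|\phi_h\nu^\sharp/d\|_2\le C\|\nu\|$.*

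*Proof.* Since $p$ is bounded, $\|T\nu\|_2\le C\|\nu\|$. Parseval's identity on $[0,4\pi]$ and (S.3) then bound $|\nu|_2$. Applying the Cauchy–Schwarz inequality on each period of $\nu^\sharp$ gives
$$\|T\nu\|_\infty\le\|\phi_h\nu^\sharp\|_1\le C\|\nu\|\sum_{k\ge1} k^{-\beta}.$$
As $h^\beta=\delta\sqrt r$, this is the bound on $[-1,2]$.

For other $y$, extend $f_Z(y-\cdot)$ from $[0,1]$ to a function with fixed compact support and comparable $C^m$ norm. The Sobolev $H^{-\beta}$ norm of $\nu$ is comparable to $\|f_Z*\nu\|_2=\delta\|T\nu\|_2$. The second bound follows by duality.

If $\nu_0=0$, then $|\nu^\sharp|$ has period $2\pi$. For $|t|\le\pi$ and $k\ne0$, (S.3) gives
$$|\phi_h\nu^\sharp/d|(t+2\pi k)\le C|k|^{-\beta}|\nu^\sharp(t)|/(h+|t|)\le C|k|^{-\beta}|\phi_h\nu^\sharp|(t).$$
This proves the last assertion. ∎

We now apply the rule of Section S.1 to $F$. In each bin, replace a test function by its interpolant at the $m$ nearest of $x_1,\dots,x_r$, and integrate against $\pi_2f$. Leave the atom unchanged. This defines $\bar G\in V$, with $\bar G_0=\pi_1/h$ and, uniformly in $j\ge1$,
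$$\bar G_j=\pi_2\{f(x_j)+f(0)\bar e_j+f(1)\bar e_{r+1-j}\}+o(1).\tag{S.4}$$
From now on, $\mu=\bar G-F$ and $g=\phi_h\mu^\sharp$.

**Lemma 3.** *Both $|g|$ and $|\phi_0\mu^\sharp|$ are at most $C(1+|t|)^{-\beta}/d(t)$. There are functions $g_0,g_1$, not depending on $r$, such that*
$$g(t)=g_0(t)+e^{irt}g_1(t)+o(1)\qquad\text{for each }t\notin2\pi\mathbb Z.$$
*Outside $[-1,2]$, $|s_\mu|\le Ch^mM$.*

*Proof.* Bin $l$ contributes
$$\pi_2e^{iu_lt}\int_{-1/2}^{1/2}E_l(t,v)f(x_l+hv)\,dv$$
to $\mu^\sharp(t)$, with the reflected definition of $E_l$ in the last $m_0$ bins. The $2m_0$ end bins have the asserted bounds and limiting form. For the other bins $E_l$ does not depend on $l$, so it suffices to study
$$\Sigma=\sum_{m_0<l\le r-m_0}f(x_l+hv)e^{iu_lt}.$$
Summation by parts gives
$$|\Sigma|\le C(\|f\|_\infty+\|f'\|_1)\min(r,|1-e^{it}|^{-1}).$$
For $f\in C^2$ and fixed $t\notin2\pi\mathbb Z$, a second summation by parts gives, uniformly in $v$,
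$$(1-e^{it})\Sigma=f(0)e^{iu_{m_0+1}t}-f(1)e^{iu_{r-m_0+1}t}+o(1).$$
The preceding bound extends this to absolutely continuous $f$ by approximation. Together with $|E_l|\le C\min(1,|t|)^m$, these facts prove the first two assertions. The last is the interpolation error bound for $f_Z(y-\cdot)$. ∎

It follows from Lemma 3 that
$$\|g\|_1+\|\phi_0\mu^\sharp\|_1\le C\log r,\qquad\|\mu\|\le C\sqrt r,\tag{S.5}$$
and that $s_\mu/\sqrt r$ obeys the pointwise bounds that Lemma 2 gives for a unit vector.

Say that a sequence $\nu=\nu^{(r)}\in V$ has *end limits* $(\eta,\eta')$ if $\|\nu\|$ is bounded, $\nu_j\to\eta_j$ for each $j\ge0$, and $\nu_{r+1-j}\to\eta'_j$ for each $j\ge1$. We always take $\eta'_0=0$. For $\eta,\eta'\in\mathcal D$, let $[\eta,\eta']\in V$ have coordinates $\eta_j+\eta'_{r+1-j}$. Put $c_0=|c_Z|^2/p(0)$ and $c_1=|c_Z|^2/p(1)$.

The next lemma is the main step. Although $\|\mu\|$ can be of order $\sqrt r$, the inner product of $\mu$ with an element of $V$ depends, in the limit, only on the two ends. The lemma also holds along subsequences.

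**Lemma 4.** *For all $\nu\in V$, $|\langle\mu,\nu\rangle|\le C\|\nu\|$. If $\nu$ has end limits $(\eta,\eta')$, then $\eta,\eta'\in\mathcal H$ and*
$$\liminf\|\nu\|^2\ge c_0\|\eta\|_{\mathcal H}^2+c_1\|\eta'\|_{\mathcal H}^2,\tag{S.6}$$
$$\langle\mu,\nu\rangle\to\pi_2\{c_0f(0)\Lambda(\eta)+c_1f(1)\Lambda(\eta')\}.\tag{S.7}$$
*For $\eta,\eta'\in\mathcal D$, $\|[\eta,\eta']\|^2$ converges to the right side of (S.6).*

*Proof.* By Lemma 2 and (S.3), the transforms of $T\nu$ and $T\nu(\cdot+r)$ converge weakly in $L^2$ to $\phi_0(t)N_\eta(t)$ and $\phi_0(t)N_{\eta'}(-t)$. Restrict the integral (S.2) for $\|\nu\|^2$ to fixed neighborhoods of $0$ and $r$, use weak lower semicontinuity, and then enlarge the neighborhoods. This gives (S.6).

For $\eta,\eta'\in\mathcal D$, the functions $T[\eta,0]$ and $T[0,\eta'](\cdot+r)$ converge strongly in $L^2$. Outside $[-1,2]$, the vanishing moments give $|s_{[\eta,\eta']}|\le Ch^mM$. The last assertion of the lemma follows.

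For the inner product, choose a smooth compactly supported $\chi$ equal to one on $[-1,2]$, and put $\omega=\chi/p$. Fix $\sigma$ with $1/2<\sigma<\min(1,\beta-1/2)$. The transform of $p$ is bounded by $|\phi|$, so $p$ and $\omega$ belong to the Sobolev space $H^\sigma$. Hence $\kappa(t)=\hat\omega(t/h)/(2\pi h)$ satisfies
$$\int\kappa=1/p(0),\qquad\|\kappa\|_1\le C,\qquad\||t|^\sigma\kappa\|_2\le Ch^{\sigma-1/2}.\tag{S.8}$$
The bounds outside $[-1,2]$ in Lemmas 2 and 3 give
$$\langle\mu,\nu\rangle=\frac1{2\pi}\int(\kappa*g)\,\overline{\phi_h\nu^\sharp}+O(h^m/\delta)\|\nu\|.\tag{S.9}$$

*Step 1: $\nu=[\eta,0]$ with $\eta\in\mathcal D$.* The function $\phi_0N_\eta$ is bounded and Lipschitz. By (S.3), it differs from $\phi_hN_\eta$ by at most $Ch^\epsilon$. By (S.8),
$$\int|\kappa(t)|\min(1,|t|)\,dt\le Ch^{\sigma-1/2}.$$
In (S.9), replace $\phi_hN_\eta$ by $\phi_0N_\eta$, then $\kappa*g$ by $g/p(0)$, and then $g$ by $\phi_0\mu^\sharp$. By (S.5), the total error is $O\{(h^\epsilon+h^{\sigma-1/2})\log r\}$. Thus
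$$\langle\mu,\nu\rangle=c_0h^{-1}\int U_\eta(x/h)\,d\mu(x)+o(1).$$
Dominated convergence, (S.4) and (S.1) give (S.7). Reflection about $1/2$ handles $[0,\eta']$.

*Step 2: boundedness, and zero end limits.* By Step 1 we may subtract $\nu_0[\eta^\circ,0]$, and so assume $\nu_0=0$. Since $d(t)^\sigma\le d(t')^\sigma+|t-t'|^\sigma$, Young's inequality and (S.8) give, for any $G$,
$$\|d^\sigma(\kappa*G)\|_2\le C\|d^\sigma G\|_2+Ch^{\sigma-1/2}\|G\|_1.\tag{S.10}$$
For $G=g$ the right side is bounded, by Lemma 3 and because $2\sigma-2>-1$. Lemma 2 gives $\|d^{-\sigma}\phi_h\nu^\sharp\|_2\le C\|\nu\|$. Therefore $|\langle\mu,\nu\rangle|\le C\|\nu\|$.

Now suppose that both end limits are zero. By (S.10), the part of $g$ within distance $\rho$ of $2\pi\mathbb Z\setminus\{0\}$ contributes $O(\rho^{\sigma-1/2})+o(1)$ to (S.9). By Lemma 3 and dominated convergence, the rest of $g$ has inverse transform
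$$b_0(y)+b_1(y-r)+o_{L^2}(1),$$
where $b_0,b_1\in L^2$ do not depend on $r$. Multiplication by $\omega(hy)$ preserves this form. Since $T\nu$ and $T\nu(\cdot+r)$ tend weakly to zero, this part contributes $o(1)$. Letting $\rho\downarrow0$ shows that $\langle\mu,\nu\rangle\to0$.

*Step 3: general end limits.* Choose $\eta^{(r)},\eta'^{(r)}\in\mathcal D$ tending to $\eta,\eta'$ in $\mathcal H$. By Step 1 and a diagonal argument, we may let them converge so slowly that $[\eta^{(r)},\eta'^{(r)}]$ has bounded norm and satisfies (S.7). Apply Step 2 to $\nu-[\eta^{(r)},\eta'^{(r)}]$. ∎

### S.3. Proof of Theorem 1

*The deterministic projection.* Let $G^\circ=\bar G+\nu^\circ$ be the point of $\mathcal C$ nearest to $F$ in the norm $\|\cdot\|$. Then $\nu^\circ$ minimizes
$$Q(\nu)=\|\nu\|^2+2\langle\mu,\nu\rangle$$
subject to $\bar G+\nu\in\mathcal C$. We use the standard argument of Γ-convergence.

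Take strictly feasible $\eta,\eta'\in\mathcal D$, with the Case I constraints for $\eta'$. By (S.4), $\pi_2[f(0)\eta,f(1)\eta']$ is feasible for large $r$. By Lemma 4, its value of $Q$ tends to
$$\pi_2^2c_0f(0)^2\{\|\eta\|_{\mathcal H}^2+2\Lambda(\eta)\}+\pi_2^2c_1f(1)^2\{\|\eta'\|_{\mathcal H}^2+2\Lambda(\eta')\}.\tag{S.11}$$
Let $Q_*$ be the constrained minimum of (S.11). By Lemma 1, it is attained when $1+\bar e+\eta$ and $1+\bar e+\eta'$ are the two profiles. A diagonal choice gives feasible elements $\nu^*$ of the above form, whose components tend to these minimizers in $\mathcal H$, with $Q(\nu^*)\to Q_*$.

Since $Q(\nu)\ge\|\nu\|^2-C\|\nu\|$, the norms $\|\nu^\circ\|$ are bounded. Every subsequence therefore has a further subsequence with end limits. After division by $\pi_2f(0)$ and $\pi_2f(1)$, these limits are feasible by (S.4). Lemma 4 then gives $\liminf Q(\nu^\circ)\ge Q_*$. Hence
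$$\|\nu^*-\nu^\circ\|^2\le Q(\nu^*)-Q(\nu^\circ)\to0.$$
By Lemma 2 and (S.4), uniformly in $j\ge1$,
$$G_j^\circ=\pi_2w_jw'_{r+1-j}f(x_j)+o(1),\qquad G_0^\circ=\pi_1/h+\pi_2f(0)e_0+o(1).\tag{S.12}$$

*Linearization.* The fitted distribution $\hat G$ maximizes the concave function
$$L(G)=\delta^{-2}\{P_n\log(1+s_{G-F})-G(\mathbb R)\}$$
over $\mathcal C$, because $\log c-c$ is largest at $c=1$. Define $\xi\in V$ by $\langle\xi,\nu\rangle=\delta^{-2}(P_n-P)s_\nu$ for $\nu\in V$. With $s=s_{G-F}$, the derivative of $L$ at $G$ in the direction $\nu$ is
$$\langle F+\xi-G,\nu\rangle-\delta^{-2}(P_n-P)(s_\nu s)+\delta^{-2}P_n\frac{s_\nu s^2}{1+s}.\tag{S.13}$$
We claim that the last two terms are $o_P(1)$, uniformly over $\|\nu\|\le1$ and over
$$G\in\mathcal B=\{G\in\mathcal C:\|G-G^\circ\|\le\sqrt r\}.$$
Note that $r^{3/2}\delta=h^{\beta-1}\to0$ and $n^{-1/2}=o(\delta)$.

Adjoin $\mu/\sqrt r$ to an orthonormal basis of $V$. By Lemmas 2 and 3, the corresponding functions $s_k$ satisfy $\sum s_k^2\le C\delta^2(r+M^2)$. The matrix with entries $(P_n-P)(s_ks_l)$ therefore has Frobenius norm $O_P(\delta^2r/\sqrt n)$. On $\mathcal B$, the coefficient vector of $G-F$ in this family has length $O(\sqrt r)$. So the second term of (S.13) is $O_P(r^{3/2}/\sqrt n)=o_P(1)$, and $P_ns^2=O_P(r\delta^2)$.

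On $[-1,2]$ we have $|s|\le Cr\delta\to0$, so this region contributes $O_P(r^{3/2}\delta)$ to the third term. Elsewhere $1+s\ge1/(2M)$ for large $r$, since $G(\mathbb R)=1+Ps\to1$. That region contributes at most $Cr\delta P_nM^4$. The claim follows.

Next, $E\|\xi\|^2\le(r+1)/(n\delta^2)=o(r)$. Also $\langle F-G^\circ,G-G^\circ\rangle\le0$ on $\mathcal C$. When $\|G-G^\circ\|=\sqrt r$, the derivative of $L$ in the direction $G-G^\circ$ is thus at most $-r+o_P(r)$. By concavity, $\hat G\in\mathcal B$ with probability tending to one. Its first-order condition then reads
$$\hat G=\Pi_{\mathcal C}(F+\xi'),\qquad \xi'\in V,\qquad\|\xi'-\xi\|=o_P(1),\tag{S.14}$$
where $\Pi_{\mathcal C}$ is the nearest-point map.

By Lemma 2, $\xi_j=\delta^{-2}(P_n-P)s_{\rho_j}$ for nonrandom $\rho_j\in V$ with $\|\rho_j\|\le C$. On $[-1,2]$, apply Bernstein's inequality. On its complement, apply symmetrization and Hoeffding's inequality with envelope $C\delta M$. Together they give
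$$|\xi|_\infty=O_P\Big(\sqrt{\frac{\log r}{n\delta^2}}+\frac{\sqrt r\log r}{n\delta}\Big)=o_P(1).$$
Hence $|\xi'|_\infty=o_P(1)$.

*Stability of the projection.* By (S.12) and (C1), there is a fixed $J$ such that the coordinates $G_j^\circ$, $J<j\le r-J$, are bounded away from zero. Let $\mathcal C'\supset\mathcal C$ be the cone obtained by dropping the constraints on these coordinates. As those constraints are slack, $G^\circ=\Pi_{\mathcal C'}F$.

Use finitely many fixed elements of $\mathcal D$ at each end to construct $\zeta\in V$ that agrees with $\xi'$ in the constrained coordinates. By Lemma 4, $\|\zeta\|\le C|\xi'|_\infty$. The cone $\mathcal C'$ is invariant under translation by $\xi'-\zeta$, so
$$\Pi_{\mathcal C'}(F+\xi')=\xi'-\zeta+\Pi_{\mathcal C'}(F+\zeta).$$
Nearest-point maps are nonexpansive. By Lemma 2, the coordinates of this element are therefore within $C|\xi'|_\infty$ of those of $G^\circ$. With probability tending to one it belongs to $\mathcal C$, and then it equals $\hat G$ by (S.14).

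Thus (S.12) holds for $\hat G$ with $o_P(1)$ errors. Since $\hat\pi_1=h\hat G_0$ and $\hat\theta_j/h=\hat G_j/\hat\pi_2$, the theorem follows. ∎

### S.4. Proof of Theorem 2

*Part (b).* We compute the minimizer without the inequality constraints, and then check that it satisfies them. Identify a sequence with its generating function $\eta(z)=\sum_{j\ge1}\eta_jz^{j-1}$.

Since $\sum_k(t+2\pi k)^{-2}=\{2\sin(t/2)\}^{-2}$,
$$|t|^{-2\beta}\le a(t)\le|2\sin(t/2)|^{-2\beta}.\tag{S.15}$$
The function $A$ is outer, with $|A(e^{it})|^2=1/a(t)$. Hence $A(z)/(1-z)^\beta$ and its reciprocal are bounded in the disc. Also
$$\|\eta\|_{\mathcal H}^2=\frac1{2\pi}\int_{-\pi}^\pi a(t)|\eta(e^{it})|^2dt.$$
By Lemma 1, $\eta\mapsto\eta/A$ is therefore an isometry onto the Hardy space $H^2$ with real coefficients. For real $|x|<1$, evaluation at $x$ is represented by $k_x(z)=A(x)A(z)/(1-xz)$. The unconstrained minimizer is thus
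$$e(x)=\bar e(x)-\Lambda(k_x).\tag{S.16}$$

Let $\eta\in\mathcal D$ and $y\le1/2$. Rotating the two half-lines of integration to the imaginary axis gives
$$U_\eta(y)=\frac{\sin\pi\beta}\pi\int_0^\infty\tau^{-2\beta}e^{\tau(y-1/2)}\eta(e^{-\tau})\,d\tau.$$
The transform of $U_\eta$ vanishes on $2\pi\mathbb Z$. Poisson summation therefore gives
$$\sum_{j\ge1}U_\eta(u_j)-\int_0^\infty U_\eta=\int_{-\infty}^0U_\eta-\sum_{j\ge1}U_\eta(-u_j).$$
Insert this in (S.1), and add and subtract $\vartheta\{U_\eta(-1/2)-U_\eta(1/2)\}/24$. With $b(z)=\bar e(z)-\vartheta(1-z)/(24z)$, we obtain
$$\Lambda(\eta)=\frac1{2\pi}\int_{-\pi}^\pi a(t)\,b(e^{it})\overline{\eta(e^{it})}\,dt+\frac{\sin\pi\beta}\pi\int_0^\infty\tau^{-2\beta}\psi_\vartheta(\tau)\eta(e^{-\tau})\,d\tau.\tag{S.17}$$
Near zero, $\psi_\vartheta(\tau)=O(\tau^{1+2\vartheta})$, and
$$e^{it/2}b(e^{it})=R(t)-S(t)+\tfrac{i\vartheta}{12}\sin(t/2)=O(|t|^{1+2\vartheta}).$$

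Write $k_x=(1-z)^\beta q(z)$, with $q$ bounded and analytic. Approximate it by $(1-z)^m(1-\rho z)^{\beta-m}q(\rho z)$ as $\rho\uparrow1$, and replace the factor after $(1-z)^m$ by a uniformly close polynomial. The approximants lie in $\mathcal D$ and are bounded by $C|1-z|^\beta$. They converge in the disc and almost everywhere on the circle. Since $\beta<2+2\vartheta$, dominated convergence extends (S.17) to $\eta=k_x$.

The function $zb/A$ belongs to the Hardy space $H^1$. Cauchy's formula therefore evaluates the first term of (S.17) as $b(x)+\vartheta A(x)/\{24xA(0)\}$. From (S.16),
$$e(x)=\frac\vartheta{24x}\Big\{1-x-\frac{A(x)}{A(0)}\Big\}-\frac{\sin\pi\beta}\pi\int_0^\infty\tau^{-2\beta}\psi_\vartheta(\tau)\frac{A(e^{-\tau})A(x)}{1-xe^{-\tau}}\,d\tau.\tag{S.18}$$
As $A'(0)/A(0)=-\alpha$, letting $x\to0$ gives the expression in (4.1).

We turn to its sign. Partial fractions give
$$e^{\tau/2}\psi_0(\tau)=2\tau\sum_{k\ge1}\frac{(-1)^{k-1}}{\tau^2+4\pi^2k^2}.$$
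The alternating series test, applied to this series and to its difference from $\tau/24$, yields
$$\psi_0>0,\qquad0\le\frac\tau{24}-e^{\tau/2}\psi_0(\tau)\le\frac{\tau^3}{8\pi^4}.$$
Using $0<\sinh v-v\le v^3e^v/6$ for $v>0$, we deduce that
$$0<-\psi_1(\tau)\le\min(\tau^3/300,\,1/24).$$
If $1<\beta<2$, then $\sin\pi\beta<0$, so $e_1>0$. If $2\le\beta\le3$, the integral term in (4.1) contributes a nonnegative amount. On $[-\pi,\pi]$, the two bounds in (S.15) differ by a factor of at most $(\pi/2)^{2\beta}$, and the upper one would give $\alpha=\beta$. Hence
$$\alpha\ge\beta\{1-(2/\pi)\log(\pi/2)\}>0.7\beta>1,$$
and again $e_1>0$.

It remains to check the constraints. By (S.15), $A(0)\ge1$ and $|A(e^{it})|\le|t|^\beta$ for all real $t$. The Poisson formula in the upper half-plane then gives $A(e^{-\tau})\le\tau^\beta$. Also $|1-\rho e^{it}|\ge|t|/\pi$ for $0\le\rho\le1$ and $|t|\le\pi$. The Taylor coefficients of $A(z)$ and $A(z)/(1-\rho z)$ are therefore bounded by $\pi^\beta/(\beta+1)$ and $\pi^\beta/\beta$, respectively.

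For $1<\beta<2$, (S.18) gives
$$|e_j|\le\frac{\pi^2}2\,\frac{|\sin\pi\beta|}{24\pi}\int_0^\infty\tau^{1-\beta}e^{-\tau/2}d\tau=\frac{\pi^2\,2^{2-\beta}}{48\,\Gamma(\beta-1)}\le\frac{\pi^2}{24}<\frac12.$$
For $2\le\beta\le3$, splitting the integral at $\tau=2$ gives
$$|e_j|\le\frac{1+\pi^3/4}{24}+\frac{\pi^2}3\Big(\frac2{300}+\frac1{48}\Big)<\frac12.$$
So the unconstrained minimizer is feasible, and (b) is proved.

*Part (a).* Suppose that $e_j=0$ for all $j\ge1$. Since $S(t)\sim it/24$, finiteness of (2.1) forces $e_0=0$ and $\beta<3/2$. Then $e=0$ is also the Case I minimizer, which contradicts (b).

*Part (c).* For $\beta=2$,
$$a(t)=\frac{2+\cos t}{3\{2\sin(t/2)\}^4},\qquad\frac{A(z)}{A(0)}=\frac{(1-z)^2}{1-\varrho z}.$$
Thus (S.18) becomes $e(z)=(1-\varrho)(1-z)/\{24(1-\varrho z)\}$, which is (3.1).

For Case II, let $B$ have period one, with $B(x)=1/24-x^2/2$ for $|x|\le1/2$. Let $\lambda$ be continuous on $[0,\infty)$ and linear between consecutive $u_j$, with values
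$$\lambda_0=-\frac1{24},\qquad\lambda_j=\frac{5(\sqrt3-1)}{192}\varrho^{\,j-1}\quad(j\ge1).$$
Put $K=(B+\lambda)1_{x>0}$. Differentiating twice gives
$$K''=e_0\delta_0+\sum_{j\ge1}w_j\delta_{u_j}-1_{x>0}\,dx,$$
with the values in (3.2). These satisfy $\sum_{j\ge0}e_j=0$ and $\sum e_ju_j=\lambda_0=-1/24$. Hence $S+N_e=O(t^2)$ and $\mathcal E(e)<\infty$.

By Lemma 1, the derivative of $\mathcal E$ at $e$ in a direction $\eta\in\mathcal D$ is $2\int U_\eta K''=2\int U_\eta''K$. Here $U_\eta''=\sum\eta_j(x-u_j)_+$ is a finite combination of the hat functions with peaks at $u_1,u_2,\dots$. The function $B$ is orthogonal to linear functions on each $[u_j,u_{j+1}]$ with $j\ge1$, and $\int_0^{1/2}2xB(x)\,dx=-1/192$. The integrals of $K$ against the hat functions are therefore
$$\frac{\lambda_0/2+3\lambda_1+\lambda_2}6-\frac1{192}=0,\qquad\frac{\lambda_{j-1}+4\lambda_j+\lambda_{j+1}}6=0\quad(j\ge2).$$
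So $e$ is the unconstrained minimizer. Since $e_0>0$ and all $w_j>0$, it is the minimizer in both Cases II and III.

*Part (d).* Constants in this part do not depend on $\beta$. Let $\mathcal I(e)$ be the first term of (2.1). For $|t|\le\pi$ we have $\sum_{k\ne0}|t+2\pi k|^{-2\beta}\le C\pi^{-2\beta}$ and $|S(t+2\pi k)|\le C/|t|$. Also
$$\int_{-\pi}^\pi|N_e|^2t^{-2}dt\le C\{1+\pi^{2\beta}\mathcal I(e)\}.$$
For any sequence with $e_0=0$, the periodicity of $|N_e|$ now gives
$$\mathcal I(e)-C\{1+\mathcal I(e)^{1/2}\}\le\mathcal E(e)\le C\{1+\mathcal I(e)\}.\tag{S.19}$$

Suppose that $\mathcal A=\{j:w_j=0\}$ has bounded size along a sequence $\beta\to\infty$. For each $\beta$, the other $w_j$ are bounded away from zero. By convexity, $e$ therefore minimizes $\mathcal E$ subject only to $e_0=0$ and to $e_j=-1$ on $\mathcal A$.

We construct a competitor $\tilde e$. Let $k=\lceil\beta\rceil$. The function $-e^{-it/2}S(t)$ is analytic in $z=e^{it}$ near $z=1$. Let $\tilde e(z)$ be its Taylor polynomial of degree $k-1$ at 1, plus
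$$(1-z)^k\sum_{j\in\mathcal A}v_jz^{j-1}.$$
The requirements $\tilde e_j=-1$ for $j\in\mathcal A$ form a triangular system for the $v_j$. It has bounded size, unit diagonal, and entries and right side bounded by $C^\beta$. Hence $|v_j|\le C^\beta$, and $|S+N_{\tilde e}|\le C^\beta|t|^k$ on $[-\pi,\pi]$. Comparing $e$ with $\tilde e$ through (S.19) gives $\mathcal I(e)\le C^\beta$. For a small fixed $t_0>0$, therefore,
$$\int_{-t_0}^{t_0}|S+N_e|^2dt\le2\pi t_0^{2\beta}C^\beta\to0.$$

Consequently, for each Schwartz function $\Psi$ with spectrum in $(-t_0,t_0)$,
$$\sup_y\Big|\sum_{j\ge1}w_j\Psi(u_j-y)-\int_0^\infty\Psi(x-y)\,dx\Big|\to0.$$
Take $\Psi\ge0$ with $\Psi(0)=1$. Since the $w_j$ are nonnegative, they are bounded uniformly in $j$ and $\beta$. Along a subsequence, each $w_j$ converges to a limit $w_j^\infty$. The tempered distribution
$$\sum_{j\ge1} w_j^\infty\delta_{u_j}-1_{x>0}\,dx$$
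is nonzero and supported on $[0,\infty)$, and its Fourier transform vanishes on $(-t_0,t_0)$. This is impossible, because that transform is the boundary value of a nonzero analytic function in the upper half-plane. ∎

### S.5. Proof of the Corollary

Part (i) follows from Theorem 1, Theorem 2(a), the uniform continuity of $f$, and the convergence of $w_j$ and $w_j'$ to one.

The first statement of (ii) follows from Fatou's lemma and Theorem 2(b). Now let $C_1>\|f\|_\infty\sup_j\max(w_j,w'_j)$. By Theorem 1, an uncapped maximizer satisfies the cap with probability tending to one. On that event, every capped maximizer is also an uncapped maximizer. Bounded convergence gives the limit of the expectation.

For (iii), profiles without zeros are bounded away from zero. Theorem 1 then gives
$$\max_j\Big|\frac{\hat\theta_j}{hw_jw'_{r+1-j}}-f(x_j)\Big|\to0$$
in probability. In particular the normalizing constant tends to one, and the result follows. ∎

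## References

BEJANCU, A. (2006). Semi-cardinal interpolation and difference equations: from cubic B-splines to a three-direction box-spline construction. *Journal of Computational and Applied Mathematics* **197**, 62–77.

BERNSTEIN, S. (1937). Sur les formules de quadrature à coefficients positifs. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **1**, 479–503.

DI MARZIO, M., FENSORE, S., PASSAMONTI, C., AND PULCINI, S. (2026). Regularized-likelihood deconvolution with posterior-density reconstruction. arXiv:2608.00240.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics* **19**, 1257–1272.

GUGUSHVILI, S., VAN ES, B., AND SPREIJ, P. (2011). Deconvolution for an atomic distribution: rates of convergence. *Journal of Nonparametric Statistics* **23**, 1003–1029.

HAN, Y., SHEN, Y., AND WU, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

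LEE, M., HALL, P., SHEN, H., MARRON, J. S., TOLLE, J., AND BURCH, C. (2013). Deconvolution estimation of mixture distributions with boundaries. *Electronic Journal of Statistics* **7**, 323–341.

SARD, A. (1949). Best approximate integration formulas; best approximation formulas. *American Journal of Mathematics* **71**, 80–91.

SCHOENBERG, I. J. AND SILLIMAN, S. D. (1974). On semicardinal quadrature formulae. *Mathematics of Computation* **28**, 483–497.

SCRICCIOLO, C. (2017). Bayes and maximum likelihood for L¹-Wasserstein deconvolution of Laplace mixtures. arXiv:1708.05445.

SNYDER, D. L., MILLER, M. I., THOMAS, L. J., AND POLITTE, D. G. (1987). Noise and edge artifacts in maximum-likelihood reconstructions for emission tomography. *IEEE Transactions on Medical Imaging* **6**, 228–238.

STEIN, M. L. (1995). Predicting integrals of stochastic processes. *The Annals of Applied Probability* **5**, 158–170.

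UNSER, M. AND BLU, T. (2000). Fractional splines and wavelets. *SIAM Review* **42**, 43–67.

XIONG, Y., JU, N. P., AND RAO, V. (2026). Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997.

ZHANG, S. AND KARUNAMUNI, R. J. (2009). Deconvolution boundary kernel method in nonparametric density estimation. *Journal of Statistical Planning and Inference* **139**, 2269–2283.
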